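# One Missing Gate Can Double the Depth: Exact and $W^{1,\infty}$ Expressivity of Stacked Mixtures of Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture-of-activations (MoA) layer weights its activation functions by a few input-dependent gates that all neurons share. Wang et al. (2026) showed that one such layer is more expressive than one layer without these gates. We determine how much depth a gate is worth in residual feedforward networks of unrestricted width, without attention or normalization. We treat ReLU-type layers in input dimension at least 3 and SwiGLU-type layers in dimension at least 4.

For every $K\ge0$ and $L\ge1$, we construct a depth-$L$ network with $K+1$ gated GELU neurons per layer that no network with $K$ gates per layer and **fewer than $2L$ layers** computes. A variant ending in a ReLU has $W^{1,\infty}$-distance at least $1/2$ from every $K$-gate network with **fewer than $2L-1$ layers**. These bounds allow arbitrary weights, elementary gates such as sigmoid and softmax, and a class of activations that contains the MoA dictionary and is closed under products.

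Both bounds are sharp, with one exception. If each neuron may choose its own dictionary activation, then gate-free networks compute every depth-$L$ network with tanh gates and dictionary activations in $2L$ layers. They approximate it in $W^{1,\infty}$ with $2L-1$ layers, unless the layers are ReLU-type and $L=1$. In the worst case, removing one gate therefore costs as much depth as removing all of them.

## 1 Introduction

Most feedforward network (FFN) layers apply the same nonlinearity to every token. Wang et al. (2026) study two more flexible designs. Learnable activations (LA) combine a dictionary of activations with constant coefficients. Mixture of activations (MoA) replaces the coefficients by input-dependent gates, shared across the layer.

For a single layer, they prove that fixed activations, LA and MoA form a strict hierarchy. For ReLU-type (Type-I) layers, they exhibit a MoA neuron whose $W^{1,\infty}$-distance from LA stays positive at every width. For SwiGLU-type (Type-II) layers, they rule out exact representation.

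Language models stack many layers, and two ordinary layers can multiply a gate by a feature. The advantage of MoA could therefore be a one-time saving of a single layer, or it could recur in every layer. It is also unclear whether a fixed number of shared gates captures the whole benefit of token adaptivity.

We answer both questions for stacks of FFN layers without attention or normalization, in input dimension at least 3 (Type I) or 4 (Type II). **Our contributions** are the following.

- **The advantage recurs in every layer.** Some depth-$L$, width-1 MoA network needs exactly $2L$ LA layers to be represented, at any width. Another needs exactly $2L-1$ LA layers to be approximated in $W^{1,\infty}$.
- **Each additional gate gives the same advantage again.** The same depths are needed to match $K+1$ gates per layer with $K$ gates per layer, for every $K$. In particular, MoA itself needs twice the depth to represent some constant-width networks with one gate per neuron.
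- **No larger depth separation is possible** for tanh gates and dictionary activations, against gate-free networks with neuron-wise activations. The only exception is the known Type-I separation in $W^{1,\infty}$ at $L=1$. Our construction also shows that the Type-II separation of Wang et al. cannot be improved to a width-independent gap.

## 2 Related Works

**Adaptive activations and gating.** The closest work is Wang et al. (2026), whose theorems concern one layer and compare MoA with gate-free layers. We use their norm, their dictionaries, and their idea of detecting a jump in the gradient. Input-dependent activations also appear in Dynamic ReLU (Chen et al., 2020) and PolyGLU (Medeiros, 2026). Jayakumar et al. (2020), Queiruga (2026) and Arefin et al. (2026) study the expressivity of multiplicative units. *Here* the quantity bounded is depth, and the competing network may itself have gates.

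**Depth separations.** Eldan and Shamir (2016), Telgarsky (2016) and Safran (2026) show that removing layers can force a large increase in width. Depth lower bounds that hold at *every* width have been studied for exact representation by ReLU networks (Hertrich et al., 2021; Haase et al., 2023). Fefferman (1994) and Vlačić and Bölcskei (2021) recover the architecture of tanh-like networks from complex singularities. *In contrast*, our competitors mix smooth and nonsmooth activations, and our approximation bound does not require them to equal the target anywhere.

**Functional transcendence.** Lemma A.3 is a statement of Ax–Schanuel type for the Gaussian integral. Its proof follows the differential-form method of Ax (1971) and Rosenlicht (1976). It also uses a Maurer–Cartan identity, as in Blázquez-Sanz et al. (2021). We use the lemma as a tool and prove it in full.

## 3 Method

**Notations.** Let $t_+=\mathrm{ReLU}(t)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, so that $\mathrm{GELU}(t)=t\Phi(t)$. On $\Omega=[-1,1]^d$ we use the norm $\|f\|_{W^{1,\infty}}=\|f\|_{L^\infty}+\|\nabla f\|_{L^\infty}$. The integer $r\in\{1,2\}$ denotes the layer type: $r=1$ is Type I and $r=2$ is Type II. The *dictionary* is
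$$\{\mathrm{ReLU},\ \mathrm{ReLU}^2,\ \mathrm{LeakyReLU},\ \mathrm{GELU},\ \mathrm{SiLU},\ \tanh\},$$
together with the identity when $r=2$.

### 3.1 Stacks of Gated Layers

Let $S_0$ be the space of affine functions on $\mathbb R^d$. In a *$K$-gate network*, layer $\ell$ has gates $g_1,\dots,g_K$, each a function of finitely many elements of $S_{\ell-1}$. Put $g_0=1$. The layer has finitely many neurons, each of the form
$$
g_i\cdot\prod_{\nu=1}^r\sigma_\nu(p_\nu),\qquad 0\le i\le K,\quad p_\nu\in S_{\ell-1}. \tag{1}
$$
The index $i$, the activations $\sigma_\nu$ and the pre-activations $p_\nu$ may differ between neurons. The space $S_\ell$ is spanned by $S_{\ell-1}$ and these neurons. A depth-$L$ network outputs an element of $S_L$.

This describes a residual stack of FFN layers with affine embedding, affine readout and a stream of any dimension. Networks without skip connections are a special case. "Gate" always refers to the $g_i$, and not to the second factor of a Type-II neuron.

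### 3.2 Admissible Activations and Gates

A *formula* on $\mathbb R^n$ is a finite list of real-analytic functions on $\mathbb R^n$ in which each entry is one of the following:

- a constant or a coordinate;
- a sum or product of two earlier entries;
- $\exp$, $\sin$ or $\cos$ of an earlier entry;
- the reciprocal or logarithm of an earlier, everywhere positive entry;
- $\Phi(q)$ for an earlier entry $q$, which is then called a *Gaussian argument*.

A function is *elementary* if it occurs in a formula with no Gaussian argument. Examples are tanh, sigmoid and the coordinates of softmax.

A *simple activation* is a polynomial in finitely many functions $\Phi(\beta t+\beta')$, with coefficients that are elementary functions of $t\in\mathbb R$. An *admissible activation* is a continuous function with finitely many breakpoints that agrees with a simple activation on each of the resulting intervals. This class contains the dictionary, all powers of ReLU, ELU, softplus and Mish. It is closed under sums and products.

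### 3.3 Target Functions

Write the first $r+2$ input coordinates as $(x,z)$, with $x\in\mathbb R^{r+1}$. Fix $K\ge0$ and a step size $h>0$. Set $A_0=x_1$ and
$$
A_{j+1}=A_j+h\sum_{c=0}^{K}\tanh\big((c+1)x_2\big)\prod_{\nu=1}^r\mathrm{GELU}\big(b^{\,j}_{c\nu}\big), \tag{2}
$$
where $b^{\,j}_{c1}=A_j+c$ and, if $r=2$, $b^{\,j}_{c2}=A_j+x_3+c$. Define also
$$
T_L(x,z)=\mathrm{ReLU}\big(z-A_{L-1}(x)\big).
$$
Both $A_L$ and $T_L$ are computed by $L$ layers with at most $K+1$ neurons and $K+1$ gates each.

## 4 Theory

**Function classes.** Fix $r$. We use two classes of functions computed by depth-$L$, $K$-gate networks, with no restriction on width or weights.

- In $\mathcal M_K^L$, activations come from the dictionary, and each gate is $\tanh(u)$ with $u\in S_{\ell-1}$.
- In the larger class $\mathcal H_K^L$, activations are admissible, and gates are elementary functions of elements of $S_{\ell-1}$.

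Stacks of the fixed-activation or LA layers of Wang et al. lie in $\mathcal M_0^L$. With tanh, sigmoid or softmax gates, their Type-I MoA stacks lie in $\mathcal H_6^L$. Their one-sided, quadratic and bi-sided Type-II stacks lie in $\mathcal H_7^L$, $\mathcal H_{28}^L$ and $\mathcal H_{49}^L$, respectively.

### 4.1 Depth for Exact Representation

**Theorem 4.1 (Exact depth).** *Let $r\in\{1,2\}$, $d\ge r+2$, $K\ge0$ and $L\ge1$.*

- *(a) $\mathcal M_K^L\subset\mathcal M_0^{2L}$.*
- *(b) For every $h>0$, the target $A_L\in\mathcal M_{K+1}^L$ agrees with no member of $\mathcal H_K^{2L-1}$ on any nonempty open set.*

### 4.2 Depth for Approximation

**Theorem 4.2 (Depth in $W^{1,\infty}$).** *Let $r\in\{1,2\}$, $d\ge r+2$, $K\ge0$ and $L\ge1$.*

- *(a) If $r=2$ or $L\ge2$, then $\mathcal M_K^L$ lies in the $W^{1,\infty}(\Omega)$-closure of $\mathcal M_0^{2L-1}$.*
- *(b) For every $h>0$, the target $T_L\in\mathcal M_{K+1}^L$ satisfies*
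$$\inf_{f\in\mathcal H_K^{2L-2}}\|T_L-f\|_{W^{1,\infty}}\ge\frac12 .$$
*For sufficiently small $h$, depending on $K$ and $L$, we also have $\|T_L\|_{W^{1,\infty}}\le5$.*

The case excluded in (a) is a true exception. By Theorem 4.1 of Wang et al., one gate-free Type-I layer does not approximate $\tanh(x_1)\mathrm{ReLU}(x_2)$. Two layers represent it by Theorem 4.1(a) above.

**Consequences for MoA.**

- For $K=0$, both targets are width-1 MoA stacks, with the gates of unused branches set to zero. Stacks of LA layers, with one coefficient vector per layer, compute $A_L$ in $2L$ layers and $T_L$ in $2L-1$ layers (Appendix A.1). These are therefore the exact LA depths of the two targets.
- For $K=6$ in Type I and $K=49$ in Type II, the lower bounds apply to all the MoA variants above. No increase in width lets them represent (2), which has 7 or 50 individually gated neurons per layer, in fewer than $2L$ layers.
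- For $r=2$ and $L=1$, the proof of Theorem 4.2(a) uses only the activation pair $(\mathrm{ReLU},\tanh)$. This one fixed pair approximates every tanh-gated quadratic MoA layer in $W^{1,\infty}$. Hence Theorem 4.2 of Wang et al. has no width-independent quantitative version in that norm.

The full proofs are in Appendix A.

**Main insight of the inclusions.** One layer computes gates and features, and the next multiplies them. For approximation, the last multiplication can be avoided. Smooth products are approximated by ridge functions. In Type I, a kink of varying strength is assembled from many weak kinks that follow it for a while and then bend away.

**Main insight of the separation.** A good $W^{1,\infty}$ approximation of $T_L$ needs a pre-activation that is constant on a piece of the hypersurface $z=A_{L-1}(x)$. We show inductively that such a function needs two more layers for each step of (2).

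The key fact is that $\Phi(b)$ behaves like a free variable in any identity that does not otherwise evaluate $\Phi$ at $\pm b$. The network must therefore compute the arguments $b^{\,j}_{c\nu}$ exactly before it can use their GELU values. In the first layer where those values appear, their coefficients range over a space of dimension at most $K$. The target requires dimension $K+1$, so one more layer is needed.

## 5 Conclusion

In residual FFN stacks, $K+1$ gates per layer can save a factor of two in the depth needed for exact representation, relative to $K$ gates. For tanh gates and dictionary activations, no number of gates saves more when neurons can choose their activations individually.

These results concern exact representation and $W^{1,\infty}$. They cannot hold at unrestricted width in $L^p$, or in $W^{1,p}$ with $p<\infty$, because one layer already approximates every target in those norms. We do not treat attention or normalization. We also leave open whether LA with one coefficient vector per layer can represent *every* depth-$L$ MoA stack in $2L$ layers.

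## Appendix A. Proofs

### A.1 Basic Inclusions

Each $\mathcal M_0^k$ is a linear space, since gate-free networks can run in parallel. Its members are Lipschitz on $\Omega$.

**Proposition A.1.** $\mathcal M_K^L\subset\mathcal M_0^{2L}$.

*Proof.* Replace each layer by two. The first computes the gates and the products $\prod_\nu\sigma_\nu(p_\nu)$. For $r=2$, a gate is computed as $\mathrm{id}(1)\tanh(u)$.

The second layer multiplies each product $v$ by its gate $g$. For $r=2$ this is the neuron $\mathrm{id}(g)\,\mathrm{id}(v)$. For $r=1$, use $4gv=(g+v)^2-(g-v)^2$ and $t^2=t_+^2+(-t)_+^2$. ∎

**The targets in LA stacks.** For $r=1$, use the activation $\theta=\tanh+\mathrm{GELU}$ in odd layers and $\mathrm{ReLU}^2$ in even layers. The identities
$$\theta(t)-\theta(-t)=2\tanh t+t,\qquad \theta(t)+\theta(-t)=2\,\mathrm{GELU}(t)-t$$
recover both gates and features. For $r=2$, alternate the pairs $(\mathrm{GELU},\mathrm{GELU})$ and $(\mathrm{id},\tanh)$. Either way, $2j$ LA layers compute $A_j$, and $2L-1$ LA layers compute $T_L$.

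**Proposition A.2.** *If $r=2$ or $L\ge2$, then $\mathcal M_K^L$ lies in the $W^{1,\infty}$-closure $\mathcal C$ of $\mathcal M_0^{2L-1}$.*

*Proof.* By Proposition A.1, all pre-activations and gate arguments of the last layer lie in $\mathcal M_0^{2L-2}$. It suffices to show that $\tanh(u)\prod_\nu\sigma_\nu(p_\nu)\in\mathcal C$ whenever $u,p_\nu\in\mathcal M_0^{2L-2}$.

We use the following result (Pinkus, 1999, Theorem 4.1). Linear combinations of the functions $\tanh(w^\top y+\beta)$ approximate any $F\in C^1(\mathbb R^n)$, together with its gradient, uniformly on compact sets. Composition with a Lipschitz map and multiplication by a Lipschitz function both preserve such convergence in $W^{1,\infty}$. Hence, for $y_1,\dots,y_n,p\in\mathcal M_0^{2L-2}$,
$$
F(y)\in\mathcal C,\qquad\text{and, if } r=2,\qquad p_+F(y)\in\mathcal C. \tag{3}
$$

Every dictionary activation is a multiple of ReLU plus a $C^1$ function. By (3), it remains to treat $\tanh(u)p_+$ for $r=1$ and $\tanh(u)p_+q_+$ for $r=2$.

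For $\tau>0$, write $t_+=\rho(t)+\psi(t)$ with $\rho(t)=(t+\sqrt{t^2+\tau^2})/2$. Then $\rho$ is smooth, $|\psi|\le\tau/2$, and $\psi$ is $1/2$-Lipschitz.

*Type II.* We have
$$p_+q_+=p_+\rho(q)+\rho(p)q_+-\rho(p)\rho(q)+\psi(p)\psi(q).$$
After multiplication by $\tanh(u)$, the first three terms lie in $\mathcal C$ by (3). The last has norm $O(\tau)$. Let $\tau\to0$.

*Type I, $L\ge2$.* Given $\varepsilon>0$, choose $s\in\mathcal M_0^1$ with $\|\tanh u-s\|_{L^\infty}\le\varepsilon$. Then
$$\tanh(u)p_+=sp_++(\tanh u-s)\rho(p)+(\tanh u-s)\psi(p).$$
The second term lies in $\mathcal C$ by (3). The norm of the third is at most
$$\tfrac12\big(\varepsilon\tau+\varepsilon\,\mathrm{Lip}(p)+\tau\,\mathrm{Lip}(\tanh u-s)\big),$$
which is arbitrarily small if we choose first $\varepsilon$ and then $\tau$. It remains to show $sp_+\in\mathcal C$.

Choose $R$ with $|s|,|p|\le R/2$ on $\Omega$. Splitting the integral at $t=s$ gives
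$$\int_{-R}^{R}\big(p-(s-t)_+\big)_+\,\mathrm dt=(R-s)p_++\tfrac12p_+^2 .$$
Regard $(s,p)$ as variables in $[-R/2,R/2]^2$. The integrand is 1-Lipschitz in $t$. For almost every $(s,p)$, its gradient is a step function of $t$, bounded by $\sqrt2$, with at most two jumps. The Riemann sums therefore converge in $W^{1,\infty}$ on the square, and hence also after composition with $(s,p)$.

Since $(s-t)_+\in\mathcal M_0^2\subset\mathcal M_0^{2L-2}$, each Riemann sum lies in $\mathcal M_0^{2L-1}$. So do $p_+$ and $p_+^2$. Thus $sp_+\in\mathcal C$. ∎

### A.2 A Substitution Principle for the Gaussian Integral

**Additional notations.** Let $\mathcal O$ be the ring of holomorphic germs at $0\in\mathbb C^m$, and let $M$ be its fraction field. Both $\exp$ and $\Phi$ are entire, so they act on $\mathcal O$. Let $\mathscr D$ be the $M$-vector space of Kähler differentials of $M$ over $\mathbb C$, with universal derivation $\mathrm d$.

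We use these standard facts (see Ax, 1971; Rosenlicht, 1976).

- The forms $\mathrm du_1,\dots,\mathrm du_n$ are linearly independent over $M$ if and only if $u_1,\dots,u_n$ are algebraically independent over $\mathbb C$.
- Each linear map $\lambda:\mathscr D\to M$ gives a $\mathbb C$-derivation $\lambda\circ\mathrm d$ of $M$.
- There is an exterior derivative $\mathscr D\to\Lambda^2\mathscr D$ with $\mathrm d(u\,\mathrm dv)=\mathrm du\wedge\mathrm dv$.
- Each partial derivative $\partial_i$ induces an additive map on $\mathscr D$ with $\mathcal L_i(u\,\mathrm dv)=(\partial_iu)\,\mathrm dv+u\,\mathrm d(\partial_iv)$.

**Lemma A.3.** *For every nonconstant $b\in\mathcal O$, there is a $\mathbb C$-derivation $\delta$ of $M$ such that $\delta x_i=0$ for all $i$, $\delta e^a=e^a\delta a$ for all $a\in\mathcal O$, and*
$$\delta\Phi(b)=\varphi(b)\,\delta b+1,\qquad \delta\Phi(q)=\varphi(q)\,\delta q\quad\text{for all } q\in\mathcal O\setminus\{b,-b\}.$$

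*Proof.* Define
$$\omega(a)=e^{-a}\mathrm de^a-\mathrm da,\qquad \eta(q)=\mathrm d\Phi(q)-\varphi(q)\,\mathrm dq,$$
and let $\mathscr E$ be the span of all $\omega(a)$. The map $\omega$ is additive. Also $\omega(a)=0$ only for constant $a$, because the exponential function is transcendental. Finally, $\eta(-q)=-\eta(q)$, and $\eta$ vanishes on constants.

*Claim: if $q_1,\dots,q_s$ are nonconstant and distinct up to sign, then $\eta(q_1),\dots,\eta(q_s)$ are linearly independent modulo $\mathscr E$.*

Put
$$\omega_j=\omega(-q_j^2/2)=\frac{\mathrm d\varphi(q_j)}{\varphi(q_j)}+q_j\,\mathrm dq_j,\qquad \zeta_j=\eta(q_j)-\Phi(q_j)\,\omega_j .$$
Direct computation gives $\mathcal L_i\omega(a)=0$ and $\mathrm d\omega(a)=0$. It also gives $\mathcal L_i\eta(q_j)=\partial_i[\Phi(q_j)]\,\omega_j$ and $\mathrm d\eta(q_j)=\varphi(q_j)\,\mathrm dq_j\wedge\omega_j$. Therefore
$$\mathcal L_i\zeta_j=0,\qquad \mathrm d\zeta_j=-\zeta_j\wedge\omega_j .$$

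Suppose the claim fails. Take a shortest relation $\xi=\sum_{j=1}^sc_j\zeta_j\in\mathscr E$, with $c_1=1$ and all $c_j\ne0$. Then $\mathcal L_i\xi=\sum_{j\ge2}(\partial_ic_j)\zeta_j\in\mathscr E$ is shorter. So every $c_j$ is constant, and $\mathcal L_i\xi=0$.

Expand $\xi$ in a basis of $\mathscr E$ consisting of forms $\omega(a)$. Since $\mathcal L_i\xi=0$, the coefficients are constant, so $\mathrm d\xi=0$. This reads
$$\xi\wedge\omega_1+\sum_{j\ge2}c_j\,\zeta_j\wedge(\omega_j-\omega_1)=0 .$$
By minimality, $\zeta_2,\dots,\zeta_s$ are independent modulo $\mathscr E$. Hence $\omega_j=\omega_1$ for all $j$, and $\xi\wedge\omega_1=0$.

Write $w=q_1^2$. The first conclusion gives $q_j^2=w+\beta_j$ with constants $\beta_j$. These constants are distinct, and $\beta_1=0$. The second gives $\xi=\kappa\omega_1$, where $\kappa$ is constant because $\mathcal L_i\xi=0$.

Let $G=\sum_jc_j\Phi(q_j)$. Each $\mathrm dq_j$ is a multiple of $\mathrm dw$, so the equation $\xi=\kappa\omega_1$ implies
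$$\mathrm dG-(G+\kappa)\frac{\mathrm d\varphi(q_1)}{\varphi(q_1)}\in M\,\mathrm dw .$$
Thus $e^{w/2}(G+\kappa)$ is algebraic over $\mathbb C(w)$.

Move to a nearby point where $\nabla w\ne0$ and all $q_j\neq0$, and use $w$ as a variable. With the odd function $\Phi_0=\Phi-\frac12$, we obtain an algebraic germ of one variable,
$$y(w)=e^{w/2}\Big(\kappa'+\sum_jc_j\Phi_0\big(\sqrt{w+\beta_j}\big)\Big),$$
for some constant $\kappa'$. Continue it along a loop that winds once around $0$ and zero times around the other points $-\beta_j$. Only the term $j=1$ changes, and it changes sign. The difference $2e^{w/2}\Phi_0(\sqrt w)$ is therefore algebraic. But its continuation to the positive real axis grows exponentially, a contradiction. The claim follows.

By the claim, there is a linear map $\lambda:\mathscr D\to M$ that vanishes on $\mathscr E$ and on every $\eta(q)$ with $q\ne\pm b$, and has $\lambda(\eta(b))=1$. Put $\delta_0=\lambda\circ\mathrm d$. Each $\partial_i$ obeys the chain rule for $\exp$ and $\Phi$, so $\delta=\delta_0-\sum_i(\delta_0x_i)\partial_i$ has all the required properties. ∎

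**Lemma A.4 (Substitution).** *Let $b_1,\dots,b_n$ occur in a formula on $\mathbb R^m$, and suppose they are nonconstant and distinct up to sign. Let $F(x,Y)$ occur in a formula on $\mathbb R^{m+n}$. For a function $G(x,Y)$, write*
$$G^*(x)=G\big(x,\Phi(b_1(x)),\dots,\Phi(b_n(x))\big).$$
*Suppose that no Gaussian argument $q$ of either formula satisfies $q^*=\pm b_l$ for any $l$. If $F^*\equiv0$, then $F\equiv0$.*

*Proof.* Identify real-analytic functions of $x$ with their germs at $0$. Let $\delta_l$ be the derivation that Lemma A.3 gives for $b_l$. It obeys the chain rule for $\exp$, and hence for $\log$, $\sin$ and $\cos$. It also obeys the chain rule for $\Phi$ at $q^*$, for every Gaussian argument $q$ of the two formulas.

Induction along the first formula gives $\delta_lb_i=0$ for all $i$. Thus $\delta_l\Phi(b_i)$ equals $1$ if $i=l$, and $0$ otherwise.

Let $\mathcal B$ consist of the functions that occur in formulas whose Gaussian arguments are among those of the formula for $F$. This class is closed under $\partial_{Y_l}$, because $\varphi$ is elementary. Induction along a formula gives
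$$\delta_l(G^*)=(\partial_{Y_l}G)^*\qquad(G\in\mathcal B).$$
Starting from $F^*=0$, we conclude that all $Y$-derivatives of $F$ vanish at $Y=\Phi(b(x))$, for every $x$. Since $F(x,\cdot)$ is analytic, $F\equiv0$. ∎

### A.3 Separation between $K+1$ Gates and $K$ Gates

The following lemma will count the gates.

**Lemma A.5.** *Let $D\geq1$ and $N>D(n-1)$. Let $\ell_1,\dots,\ell_N$ be linear forms on $\mathbb R^n$ such that any at most $n$ of them are linearly independent. Suppose that a linear space $U$ of polynomials of degree at most $D$ contains a nonzero polynomial multiple $P_i$ of each $\ell_i$. Then $\dim U\ge n$.*

*Proof.* The case $n=1$ is clear. For $n\ge2$, the forms are pairwise non-proportional, so each $P_i$ is divisible by at most $D$ of them. By averaging, some $\ell_k$ divides at most $D$ of the $P_i$.

Restrict to $\ker\ell_k$. This kills $P_k$, so the dimension of $U$ drops. At least $N-D>D(n-2)$ of the $P_i$ remain nonzero, and their forms satisfy the hypothesis in dimension $n-1$. Induction finishes the proof. ∎

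**Additional notations.** Take $d=r+2$. Let $\mathcal V_k$ be the set of functions computed by depth-$k$, $K$-gate networks with *simple* activations and elementary gates, and put $\mathcal V_{-1}=\varnothing$. We use three properties.

- The sets $\mathcal V_k$ increase with $k$. They are closed under scaling and under adding affine functions.
- A depth-$k$ network of this kind gives a formula on $\mathbb R^d$. Its Gaussian arguments are the functions $\beta p+\beta'$ arising from pre-activations $p$, and they lie in $\mathcal V_{k-1}$.
- $A_j\in\mathcal V_{2j}$, by the proof of Proposition A.1 with the simple activation $t^2$.

Let $\Gamma_j=\{(x,z):z=A_j(x)\}$. Note that $A_j=x_1$ whenever $x_2=0$.

**Proposition A.6.** *For every $j\ge1$, no nonzero function in $\mathcal V_{2j-1}$ vanishes on $\Gamma_j$.*

*Proof.* Let $j\ge0$, and assume the statement for $j$ if $j\ge1$. We prove it for $j+1$.

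Write $b_{c\nu}=b^{\,j}_{c\nu}$, and let $B$ be the set of all the functions $\pm b_{c\nu}$. Setting $x_2=0$ shows that the $b_{c\nu}$ are nonconstant and distinct up to sign. We have
$$B\cap\mathcal V_{2j-1}=\varnothing, \tag{4}$$
since otherwise $z-A_j\in\mathcal V_{2j-1}$ would vanish on $\Gamma_j$.

The recursion (2) gives a formula in $x$ for the $b_{c\nu}$. Its Gaussian arguments lie in $\mathcal V_{2j-1}$, so none belongs to $B$.

Introduce variables $Y_{c\nu}$, and define
$$\gamma_c(x)=h\tanh\big((c+1)x_2\big)\prod_{\nu=1}^rb_{c\nu}(x),\qquad Z(x,Y)=A_j(x)+\sum_{c=0}^K\gamma_c(x)\prod_{\nu=1}^rY_{c\nu}.$$
Substituting $Y_{c\nu}=\Phi(b_{c\nu})$ turns $Z$ into $A_{j+1}$. Call a function $q(x,z)$ *critical* if $q(x,A_{j+1}(x))$ belongs to $B$.

*Step 1: every critical $q\in\mathcal V_{2j}$ itself belongs to $B$.*

We prove this for $q\in\mathcal V_k$ by induction on $k\le2j$. The Gaussian arguments of a network for $q$ lie in $\mathcal V_{k-1}$. By the induction on $k$ and by (4), none is critical. For $k=0$ there are none.

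Let $b\in B$ be the restriction of $q$. Lemma A.4 applies to $F(x,Y)=q(x,Z(x,Y))-b(x)$ and gives $F\equiv0$. For $x$ in the dense set where $\gamma_0(x)\ne0$, the map $Z(x,\cdot)$ is onto $\mathbb R$. Hence $q=b$.

Together with (4), this also shows that no member of $\mathcal V_{2j-1}$ is critical.

*Step 2: the new GELU values become free variables.*

Let $P\in\mathcal V_{2j+1}$ vanish on $\Gamma_{j+1}$, and fix a network for $P$. By Step 1, critical Gaussian arguments occur only in the last layer, and each equals some $\pm b_{c\nu}$. Replace each corresponding $\Phi(b_{c\nu})$ by $Y_{c\nu}$, and each $\Phi(-b_{c\nu})$ by $1-Y_{c\nu}$.

The result $\widetilde P(x,z,Y)$ is a polynomial in $Y$. It gives back $P$ when $Y_{c\nu}=\Phi(b_{c\nu})$, and its formula has no critical Gaussian argument. Lemma A.4 yields
$$\widetilde P\big(x,Z(x,Y),Y\big)\equiv0. \tag{5}$$
We will show that $\widetilde P\equiv0$.

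Call a monomial in $Y$ *full* if, for each $\nu\le r$, it contains some variable $Y_{c\nu}$. A factor $\sigma(p)$ can involve $Y_{c1}$ only if $p$ is a nonconstant affine function of $A_j$. It can involve $Y_{c2}$ only if $p$ is a nonconstant affine function of $A_j+x_3$. No $p$ is of both kinds, as one sees by setting $x_2=0$.

Put $\alpha(x)=A_j(x)$ if $r=1$, and $\alpha(x)=(A_j(x),x_3)$ if $r=2$. A neuron has only $r$ pre-activations. If it contributes a full monomial, all of them must therefore be functions of $\alpha(x)$. So the part of $\widetilde P$ consisting of full monomials has the form
$$\sum_{i=0}^Kg_i(x,z)\,C_i\big(\alpha(x),Y\big), \tag{6}$$
where $g_0=1$, the functions $g_1,\dots,g_K$ are the gates of the last layer, and each $C_i$ is a polynomial in $Y$.

*Step 3: for every $\alpha\in\mathbb R^r$, the space $U_\alpha=\operatorname{span}\{C_i(\alpha,\cdot):0\le i\le K\}$ has dimension at most $K$.*

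Choose $x$ with $x_2=0$ and $\alpha(x)=\alpha$. At this point $Z(x,Y)=x_1$ for every $Y$. By (5), $\widetilde P(x,x_1,\cdot)$ is the zero polynomial, so (6) vanishes at $z=x_1$. Since $g_0=1$, this is a nontrivial linear relation among the $K+1$ polynomials $C_i(\alpha,\cdot)$.

*Step 4: a nonzero $\widetilde P$ requires dimension at least $K+1$.*

Suppose $\widetilde P\not\equiv0$. Let $D$ be its total degree in $Y$, and let $\widetilde P_D$ be its homogeneous part of degree $D$.

Near the origin, $(\alpha(x),x_2)$ is a coordinate system for $x$, because $\partial_{x_1}A_j=1$ on $x_2=0$. By analyticity, there is a point $(x,z)$ near the origin at which
$$\widetilde P_D(x,z,\cdot)\ne0,\qquad z\ne A_j(x),\qquad x_2\ne0,\qquad b_{c\nu}(x)\ne0\ \text{ for all }c,\nu .$$
Hold $\alpha$ and $z$ fixed, and let $t=x_2$ vary in a small interval $I$ on which these conditions persist. Along this curve, $\kappa=z-A_j$ is a nonzero constant, and $\gamma_c$ is a nonzero constant multiple of $\tanh((c+1)t)$.

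Put $f_t(Y)=\sum_c\gamma_c\prod_\nu Y_{c\nu}$. By (5), the polynomial $\widetilde P(x,z,\cdot)$ vanishes wherever $f_t(Y)=\kappa$. The polynomial $f_t-\kappa$ has degree one in $Y_{01}$, with coprime coefficients. By Gauss's lemma, it divides $\widetilde P(x,z,\cdot)$. In particular $D\ge1$.

Comparing top-degree parts shows that $\widetilde P_D(x,z,\cdot)$ is a nonzero multiple of $f_t$. All its monomials are therefore full. By (6), it lies in the space $U$ of degree-$D$ parts of members of $U_\alpha$. This space does not depend on $t$, and $\dim U\le K$ by Step 3.

The functions $\tanh((c+1)t)$, $0\le c\le K$, are linearly independent. Indeed, in a nontrivial combination, the term with largest $c$ has a complex pole closer to $0$ than any pole of the other terms. So the analytic curve $\gamma(t)\in\mathbb R^{K+1}$ meets each proper subspace for only a discrete set of $t$. We can thus choose $N>DK$ values of $t\in I$, one at a time, so that any at most $K+1$ of the vectors $\gamma(t)$ are independent.

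If $r=2$, fix the variables $Y_{c2}$ at nonzero values for which the $N$ polynomials $\widetilde P_D(x,z,\cdot)$ remain nonzero. This does not increase $\dim U$. For either value of $r$, the $f_t$ are now linear forms in $(Y_{01},\dots,Y_{K1})$ that satisfy the hypothesis of Lemma A.5. Hence $\dim U\ge K+1$, a contradiction.

Thus $\widetilde P\equiv0$, and so $P\equiv0$. ∎

### A.4 Proofs of Theorems 4.1 and 4.2

Parts (a) are Propositions A.1 and A.2. For parts (b), we may assume $d=r+2$. Fixing any extra coordinates preserves each network class and does not increase the $W^{1,\infty}$-norm.

**Lemma A.7 (Removing breakpoints).** *Let $\Gamma$ be $\mathbb R^d$ or one of the graphs $\Gamma_j$. Suppose that no nonzero member of $\mathcal V_{k-1}$ vanishes on $\Gamma$. Let $f\in\mathcal H_K^k$, and let $O$ be an open set meeting $\Gamma$. Then $f$ agrees with a member of $\mathcal V_k$ on some ball contained in $O$ and centered on $\Gamma$.*

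*Proof.* Process the activations in order of layers. We maintain a ball in $O$, centered on $\Gamma$, on which all processed activations have been replaced by simple ones. On this ball, the next pre-activation agrees with some $p\in\mathcal V_{k-1}$.

If $p$ is constant, replace its activation by the corresponding constant. Otherwise, for each breakpoint $\tau$, the function $p-\tau$ is a nonzero member of $\mathcal V_{k-1}$. Its restriction to $\Gamma$ is a nonzero analytic function, so its zeros are nowhere dense in $\Gamma$. Pass to a smaller ball, centered on $\Gamma$, on which $p$ avoids all breakpoints. There the activation agrees with a simple one. The process ends after finitely many steps. ∎

*Proof of Theorem 4.1(b).* Suppose $f\in\mathcal H_K^{2L-1}$ equals $A_L$ on a nonempty open set. Lemma A.7 with $\Gamma=\mathbb R^d$, together with analyticity, gives $A_L\in\mathcal V_{2L-1}$. Then $z-A_L$ is a nonzero member of $\mathcal V_{2L-1}$ that vanishes on $\Gamma_L$. This contradicts Proposition A.6. ∎

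*Proof of Theorem 4.2(b).* Let $f\in\mathcal H_K^{2L-2}$. The graph $\Gamma_{L-1}$ passes through the origin, so it meets the interior of $\Omega$.

By Proposition A.6, no nonzero member of $\mathcal V_{2L-3}$ vanishes on $\Gamma_{L-1}$. For $L=1$ this is vacuous. By Lemma A.7, $f$ is analytic near some point of $\Gamma_{L-1}$ in the interior of $\Omega$. Let $v$ be the value of $\partial_zf$ there.

The derivative $\partial_zT_L$ equals $1$ above $\Gamma_{L-1}$ and $0$ below it. Hence
$$\|T_L-f\|_{W^{1,\infty}}\ge\max\{|v|,|1-v|\}\ge\tfrac12 .$$

Finally, for fixed $K$ and $L$, the recursion (2) gives $A_{L-1}\to x_1$ in $C^1(\Omega)$ as $h\to0$. For small $h$, therefore,
$$\|T_L\|_{W^{1,\infty}}\le\|z-A_{L-1}\|_{W^{1,\infty}}\le2+\sqrt2+1<5 .\qquad∎$$
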